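\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of Best Response Games on All Finite Graphs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A basic question about a game played on a network is whether the players settle down however they happen to be connected. For synchronous best response games with two strategies, a few inequalities between the payoffs give the answer. We show that for every sufficiently large fixed number $k$ of strategies there is no algorithm that gives the answer. It is undecidable whether a $k\times k$ integer payoff matrix converges on all finite undirected graphs, whether its periods on these graphs are at most two, and whether they are bounded. The same holds for regular graphs of unrestricted degree. None of these classes of games can be described by finitely many polynomial inequalities. The games we construct keep their behaviour under small perturbations of the payoffs and under every way of breaking ties. The proof shows that the reciprocity of links forces a periodic orbit on an arbitrary graph to contain locally consistent fragments of a tiling, and that these fragments suffice to carry a computation.
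\end{abstract}

\section{Introduction}

Equilibrium theory tells us which patterns of play can persist once they are established. Evolutionary game theory asks whether players who follow simple rules will ever arrive at such a pattern. When the players sit on the vertices of a graph and only meet their neighbours \cite{nowak,blume,morris}, the answer can depend on the graph as well as on the game. The graph is often unknown, so one would like to recognise the games whose outcome does not depend on it.

We consider synchronous best response, under which all players simultaneously adopt a strategy that does best against the current strategies of their neighbours. With two strategies the players are threshold units. In the absence of ties, every orbit on every finite graph then ends in a fixed point or a cycle of length two, by the theorem of Goles and Olivos \cite{goles}. Poljak and S\r{u}ra \cite{poljak} proved a similar theorem for plurality voting, and the two strategy case has been analysed in detail on random graphs \cite{chellig}.

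Southwell and Cannings \cite{sc} set out to classify games with more strategies on regular graphs. They sorted the two strategy games on the circle by payoff inequalities, found chaotic behaviour among the three strategy games, and proposed to treat larger games through the convex geometry of best response regions. For a given number of strategies and a given degree there are only finitely many update rules, so a finite classification exists. Is there a classification which covers all degrees at once? In particular, \emph{which games converge on every graph, and which obey the period two theorem?} We prove that these questions are undecidable once the number of strategies exceeds an absolute constant.

Undecidability is familiar when the graph is a lattice. Berger \cite{berger} proved it for the tiling problem, Gurevich and Koryakov \cite{gk} for periodic tilings, and Kari \cite{kari} for the nilpotency of cellular automata. The closest result we know for arbitrary graphs is due to Kuusisto and Reiter \cite{kr}. They show that it is undecidable whether a distributed automaton accepts on some directed graph. Their vertices start in a prescribed state, remember their own state, and can detect a single neighbour that is out of place. For vertices which forget their own state, their problem is decidable. In game theory there are hardness and undecidability results for asynchronous best response among a given set of players \cite{efsw,jlsw}, and for the replicator dynamics \cite{afp,hirota}.

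Our problem lacks the features that the results on lattices and automata rely upon. Both the graph and the initial strategies are arbitrary. A player has no memory and only sees proportions, so a strict best response cannot be altered by a small enough fraction of misplaced neighbours. Finally the number of strategies is fixed, so the input of a computation has to be carried by the numerical values of the payoffs.

\subsection{Definitions}

Unless stated otherwise, graphs are finite, simple and undirected, and have no isolated vertices. A game consists of a set $\zeta$ of $k$ strategies and a real $k\times k$ matrix ${\bf M}$, where ${\bf M}_{\alpha,\beta}$ is the payoff to $\alpha$ against $\beta$. Let $\Delta$ be the simplex of probability distributions on $\zeta$. For ${\bf x}\in\Delta$ and $B\subseteq\zeta$ we write ${\bf x}(B)=\sum_{\beta\in B}x_\beta$. A strategy $\alpha$ is a \emph{best response} to ${\bf x}$ if it maximises $[{\bf Mx}]_\alpha$.

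An \emph{orbit} on a graph is a sequence $\phi^0,\phi^1,\dots$ of assignments of strategies to the vertices, such that $\phi^{t+1}(v)$ is always a best response to the distribution of $\phi^t$ over the neighbours of $v$. Ties may be broken in any way. The orbit is \emph{strict} if no tie occurs along it. It has \emph{period} $p$ if $\phi^{t+p}=\phi^t$ for all $t$. Our games have a distinguished strategy $0$, and ${\bf 0}$ is the configuration in which everybody plays it.

\subsection{Examples and the main theorem}

In the Prisoner's Dilemma every orbit on every graph is constant after one step. A coordination game has orbits of period two on bipartite graphs. Rock-Paper-Scissors has an orbit of period three on every graph. In each of these examples the behaviour can already be seen on a single edge. Our main theorem gives games for which it cannot be seen on any graph of computable size.

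\begin{theorem}\label{main}
Let $K$ be a recursively enumerable set of positive integers. There is a number $k$ and a $k\times k$ matrix ${\bf Q}(N)$ of polynomials with integer coefficients such that the following hold for every $n\geq1$ and every real matrix ${\bf M}$ whose entries are within $1$ of those of ${\bf Q}(2^n)$.

1) If $n\notin K$ then every orbit on every graph reaches ${\bf 0}$ and stays there.

2) If $n\in K$ then there are strict periodic orbits of arbitrarily large least period on connected regular graphs of degree $70\cdot4^n$, in which nobody ever plays $0$.

3) In both cases, on every graph, ${\bf 0}$ is a strict fixed point and is the only orbit with a period less than $2^n$.
\end{theorem}

By part 3 the two kinds of game have the same equilibria on every graph. Taking $K$ to be undecidable gives the following.

\begin{corollary}\label{cor}
There is a $k_0$ such that, for each fixed $k\geq k_0$, each of the following properties of $k\times k$ integer payoff matrices is undecidable.

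(a) Every orbit on every graph is eventually constant.

(b) Every periodic orbit on every graph has least period at most two.

(c) The least periods of the periodic orbits on all graphs are bounded.

The real matrices with any one of these properties form a set which is not semialgebraic. These conclusions also hold if we only consider regular graphs, or only strict orbits, or a fixed rule for breaking ties.
\end{corollary}

A failure of (a) or (b) can be found by searching through all graphs. So the size of the smallest graph on which a game fails is not bounded by any computable function of its payoffs. For the same reason, no mechanically checkable family of certificates, such as the energy functions of \cite{goles,poljak}, can account for all the games that satisfy (a) or (b).

Section \ref{geo} turns a system of constraints on words into a game. Section \ref{arb} describes what the periodic orbits of this game must look like on an arbitrary graph. Section \ref{fixed} gives a system of constraints which computes. The proofs are in the appendix.

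\section{Shaping best response regions}\label{geo}

A \emph{word system} consists of a finite alphabet $A$ and relations $H,V_1,\dots,V_6\subseteq A\times A$. A \emph{solution} is a finite non-empty set $X$ of periodic words $w:\mathbb{Z}\to A$ with two properties. First, $(w(i-1),w(i))\in H$ for all $w\in X$ and all $i$. Second, for each $w\in X$ and each $j$ there is a $w'\in X$ such that $(w(i),w'(i))\in V_j$ for all $i$. We call the $V_j$ \emph{demands}. We also give each letter $u$ a \emph{weight} $\omega(u)\in[-1,1]$.

We want a game in which each player spells out a word, one letter every two time steps, while its neighbours spell out the words that it demands. Writing words along the time axis is a device also used in \cite{kr}.

The \emph{active} strategies are the pairs $\alpha=(c,u)$, where $c\in\mathbb{Z}_{15}$ is called the \emph{class} and $u\in A$. Let $C_c=\{c\}\times A$. To each active $\alpha=(c,u)$ we attach ten disjoint sets of active strategies $B_f(\alpha)$, with \emph{quotas} $q_f$ that sum to $1$.
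\begin{center}
\begin{tabular}{lll}
$f$ & $B_f(\alpha)$ & $q_f$\\ \hline
$0$ & $C_c$ & $56/70=4/5$\\
$-1$ & $\{(c-1,u)\}$ & $1/70$\\
$1$ & $\{(c+1,u'):(u',u)\in H\}$ & $1/70$\\
$1+j$, for $1\le j\le 6$ & $\{(c+1+j,u'):(u,u')\in V_j\}$ & $1/70$\\
$*$ & $C_{c-2}\cup C_{c-3}\cup\dots\cup C_{c-7}$ & $6/70$
\end{tabular}
\end{center}
The intention is that a player copies its letter from class $c-1$, and sees its own previous letter reflected back from class $c+1$. It reads the words it demands from classes $c+2,\dots,c+7$, and is read in turn by classes $c-2,\dots,c-7$.

Fix $0<\eps\le1$. The eleven \emph{tests} of $\alpha$ are the affine functions
\begin{equation}
{\bf x}(B_f(\alpha))-q_f+\eps \quad\text{(one for each $f$)},\qquad \eps-\sum_{u'\in A}\omega(u')\,x_{(c,u')}.
\end{equation}
We would like $\alpha$ to be a best response only where all of its tests are non-negative. To cut its best response region down in this way, we add a \emph{guard} strategy $(\alpha,\lambda)$ for each test $\lambda$ of $\alpha$. Finally we add the strategy $0$, making $180|A|+1$ strategies in all. The payoffs against ${\bf x}\in\Delta$ are
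\begin{equation}\label{pay}
\pi_{(c,u)}({\bf x})=2{\bf x}(C_c)+x_{(c-1,u)},\qquad
\pi_{(\alpha,\lambda)}({\bf x})=\pi_\alpha({\bf x})-\frac{\lambda({\bf x})}{140},\qquad
\pi_0({\bf x})=1.
\end{equation}
An affine function on $\Delta$ is the restriction of a unique linear function, so (\ref{pay}) defines a payoff matrix ${\bf M}(\omega,\eps)$. Call a matrix \emph{close} to ${\bf M}(\omega,\eps)$ if corresponding entries differ by at most $\eps/420$.

\begin{lemma}\label{regions}
Suppose the payoff matrix is close to ${\bf M}(\omega,\eps)$. Let $\alpha=(c,u)$ be active and let ${\bf x}\in\Delta$.

1) If $\alpha$ is a best response to ${\bf x}$, then ${\bf x}(B_f(\alpha))\geq q_f-2\eps$ for all $f$, and $\sum_{u'}\omega(u')x_{(c,u')}\leq2\eps$.

2) If ${\bf x}(B_f(\alpha))=q_f$ for all $f$, and $\sum_{u'}\omega(u')x_{(c,u')}=0$, then $\alpha$ is the only best response to ${\bf x}$.

3) If ${\bf x}$ gives no mass to active strategies, then $0$ is the only best response to ${\bf x}$.
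\end{lemma}

\section{Periodic orbits on arbitrary graphs}\label{arb}

Given a solution, it is not hard to build a regular graph on which the players spell it out. The difficulty lies in the other direction. Lemma \ref{regions} lets a few neighbours of every player misbehave at every step, and these may be different neighbours at different times. A player may also stop using active strategies and resume later. The period can be far longer than $1/\eps$, so we cannot expect any player to spell out a whole word correctly. What we can recover is a family of fragments.

A \emph{pattern} is a map $P$ from a finite non-empty set of integer positions to $A$. The positions may be arbitrarily far apart. An \emph{$r$-local solution of period $p$} is a non-empty family $\mathcal{F}$ of patterns, each with at most $r$ positions, such that:
\begin{itemize}
\item[(L1)] $\mathcal{F}$ is closed under translation and under restriction to non-empty subsets.
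\item[(L2)] If $P\in\mathcal{F}$ has fewer than $r$ positions, then it can be extended within $\mathcal{F}$ to any one further position.
\item[(L3)] For $P\in\mathcal F$ we have $(P(i-1),P(i))\in H$, and $P(i)=P(i')$ when $i\equiv i' \pmod p$, wherever these letters are defined.
\item[(L4)] For each $P\in\mathcal{F}$ and each $j$ there is a $P'\in\mathcal{F}$ on the same positions with $(P(i),P'(i))\in V_j$ at all of them.
\end{itemize}
This is a version of a winning strategy in the existential pebble game of Kolaitis and Vardi \cite{kv}. If we discard a position and later extend to it again, we may well get a different letter.

\begin{theorem}\label{transfer}
Take a word system with weights $\omega$ and a positive integer $r$. Let $\eps=1/(7000r^2)$, and suppose the payoff matrix is close to ${\bf M}(\omega,\eps)$.

1) Suppose there is a solution in which any $s$ consecutive letters of any word have total weight $0$, and every word has least period at least $\rho$. Then some connected regular graph of degree $70s$ has a strict periodic orbit of least period at least $\rho$ which only uses active strategies.

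2) Suppose some graph has an orbit of period $p$ other than ${\bf 0}$. Then there is an $r$-local solution of period $p$ which contains a pattern on $r$ consecutive positions with total weight less than $1$.
\end{theorem}

Part 2 depends on the links being undirected. A player who shows a pattern must have copied it from neighbours in the previous class. The classes form a cycle, so counting edges from both ends shows that some player also passes the pattern on to most of its neighbours in the next class. This argument works however rare the pattern is, and it gives (L2) and (L3).

\section{Games with a fixed number of strategies}\label{fixed}

We now construct one word system for the set $K$. The input $n$ will only affect the weights. Each letter $u$ will carry a \emph{tape symbol} $\tau(u)\in\{0,1,2\}$, and for $N\geq2$ we put
\begin{equation}
\omega_N(u)=\frac1{N^2}-\frac2N\,[\tau(u)\neq0]+[\tau(u)=2]\ \in[-1,1],
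\end{equation}
where $[\cdot]$ is $1$ for a true statement and $0$ for a false one. Let $U_g$ be the block of $g^2$ tape symbols which has $2$ at position $0$, has $1$ at the other multiples of $g$, and has $0$ elsewhere. Its total weight is
\begin{equation}\label{square}
\frac{g^2}{N^2}-\frac{2g}{N}+1=g^2\left(\frac1N-\frac1g\right)^2 .
\end{equation}
So a single linear inequality picks out $g=N$, even among mixtures of different blocks. Hatami and Norine \cite{hn} represent integers by extreme points of a set of densities in a similar way.

\subsection{The machine}

We use a deterministic machine with finitely many states and $h$ counters. The counters hold non-negative integers and start at zero. The machine has a read-only tape $\tau(0),\tau(1),\dots$, and counter $1$ is the position of the head. There is exactly one \emph{instruction} for each choice of a non-halting state, a scanned symbol, and the set of counters that are zero. The instruction gives the next state and an increment $\delta_\nu\in\{-1,0,1\}$ for each counter $\nu$. The initial state is non-halting. Counter $h$ is a clock, which every instruction increases by one.

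Counter machines can semi-decide any recursively enumerable set \cite{minsky}, so we may choose a machine that behaves as follows. If $\tau(0)=0$ it halts. Otherwise it scans to the right for the least $g>0$ with $\tau(g)\neq0$. If it finds one then its head never passes position $g^2$, and it halts if and only if $g=2^m$ for some $m\in K$ and $\tau(0),\dots,\tau(g^2-1)$ is a cyclic shift of $U_g$.

\subsection{The word system}

A letter consists of a type, a tape symbol $\tau$, bits $a,b,o,y_1,\dots,y_h,z_1,\dots,z_h$, and a spare bit which no rule mentions. We think of a word as a bundle of tracks, and write $a(i)$ for the bit $a$ at position $i$. The track $a$ \emph{changes} at $i$ if $a(i-1)\neq a(i)$, and \emph{rises} at $i$ if $a(i-1)=0$ and $a(i)=1$. The same terms apply to $b$.

The types are \emph{source}, \emph{ordinary divider}, \emph{last divider}, and one \emph{computation} type for each instruction. The relation $H$ says that adjacent letters have the same type and obey the following rules.
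\begin{itemize}
\item In a source, $b$ changes at every position.
\item In a divider of either kind, $a$ rises at $i$ $\iff$ $b$ changes at $i$ $\iff$ $o(i)=1$.
\item In the type of an instruction with scanned symbol $\xi$, zero set $I$ and increments $\delta_\nu$:
\begin{itemize}
\item[(C1)] $z_\nu(i+\delta_\nu)=y_\nu(i)$ for all $\nu$;
\item[(C2)] if $y_1(i)=1$ then $\tau(i)=\xi$;
\item[(C3)] $y_\nu(i)=o(i)$ for $\nu\in I$, and $y_\nu(i)o(i)=0$ for $\nu\notin I$;
\item[(C4)] $z_h(i)o(i)=0$.
\end{itemize}
\end{itemize}
Each rule involves one position or two adjacent positions. Letters that break a rule on one position are removed from the alphabet.

The demands are listed below, with primes referring to the demanded letter. In addition every demand requires $\tau'=\tau$. For a type which is not listed against $V_j$, this is all that $V_j$ requires.
\begin{center}
\begin{tabular}{lp{4cm}p{6.2cm}}
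 & Given type & Demanded letter\\ \hline
$V_1$ & any & a source\\
$V_2$ & source or ordinary divider & a divider of either kind, with $a'=b$\\
$V_3$ & source or ordinary divider & a divider of either kind, with $a'=1-b$\\
$V_4$ & divider of either kind & a source or ordinary divider, with $b'=a$\\
$V_5$ & last divider or computation & an instruction for the initial state, with $o'=o$ and $y'_\nu=o$ for all $\nu$\\
$V_6$ & instruction whose next state is non-halting & an instruction for that next state, with $o'=o$ and $y'_\nu=z_\nu$ for all $\nu$
\end{tabular}
\end{center}

The dividers repeatedly double the length of a square wave, in the spirit of the hierarchy in Robinson's tilings \cite{robinson}. In a periodic solution the doubling has to stop, and stopping starts the machine. The track $o$ marks the origin, and the distance from the origin to a mark on $y_\nu$ is the value of counter $\nu$. By (C4) the machine must halt before its clock reaches the next origin. The next theorem says that this reasoning survives when we only have a local solution, with $r$ independent of the running time.

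\begin{theorem}\label{machine}
Let $n\geq1$, $N=2^n$ and $r=(200+h)N^3$. Give the word system above the weights $\omega_N$.

1) If $n\in K$ then, for every $\rho$, there is a solution in which any $N^2$ consecutive letters of any word have total weight $0$, and every word has least period at least $\rho$.

2) If an $r$-local solution of period $p$ contains a pattern on $r$ consecutive positions with total weight less than $1$, then $n\in K$ and $p\geq N$.
\end{theorem}

Theorem \ref{main} follows by combining theorems \ref{transfer} and \ref{machine}.

\section{Games on other graphs}

For directed graphs, where each vertex responds to a non-empty set of out-neighbours, it is easy to decide whether every orbit of an integer game ends in ${\bf 0}$. Let $\zeta_0=\zeta$, and let $\zeta_{t+1}$ be the set of best responses to distributions on $\zeta_t$. These sets can be found by linear programming, and they decrease to the set $\zeta_\infty$ of rationalizable strategies \cite{bernheim,pearce}. Every strategy played at time $t$ lies in $\zeta_t$. Conversely, each $\alpha\in\zeta_\infty$ is a best response to a rational distribution on $\zeta_\infty$. Taking many vertices for each $\alpha$, and giving them out-neighbours in these proportions, produces a constant orbit which uses all of $\zeta_\infty$. So every orbit on every directed graph ends in ${\bf 0}$ if and only if $\zeta_\infty=\{0\}$. It is the requirement that links be mutual which makes this question undecidable.

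The degrees must also be unbounded. When $k$ is fixed and the degree is bounded, the dynamics depend only on the signs of finitely many linear functions of the payoffs.

Our value of $k_0$ comes from a universal counter machine and is very large. We do not know the least number of strategies for which corollary \ref{cor} holds. The proof uses synchronous updating throughout, and says nothing about players who update one at a time.

\section{Appendix}

\subsection{Proof of lemma \ref{regions}}

Passing from ${\bf M}(\omega,\eps)$ to a close matrix alters the difference between two payoffs by at most $\eps/210$. Note also that every test is at least $-1$ on $\Delta$.

If $\alpha$ is a best response then it does at least as well as each of its guards. So $\lambda({\bf x})/140\geq-\eps/210$ for each test $\lambda$ of $\alpha$. Hence $\lambda({\bf x})\geq-\eps$, which is part 1.

In part 2 all the mass of ${\bf x}$ lies in the sets $B_f(\alpha)$, so $\pi_\alpha=8/5+1/70$. Another active strategy of class $c$ gets $8/5$, and one of a different class gets at most $2/5+1$. The guards of these strategies get at most $8/5+1/140$. Each guard of $\alpha$ gets $\pi_\alpha-\eps/140$, and strategy $0$ gets $1$. So $\alpha$ leads by at least $\eps/140>\eps/210$.

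In part 3 the active strategies get $0$, the guards get at most $1/140$, and strategy $0$ gets $1$. $\Box$

\subsection{Proof of theorem \ref{transfer}, part 1}

Let $X$ be the solution. For each $w\in X$ and each $j$ choose a word $\sigma_jw\in X$ which meets the demand $V_j$. The Markov chain that moves from $w$ to $\sigma_jw$, with $j$ uniform, has a rational stationary distribution. So there are non-negative integers $m(w)$, not all zero, with
\[
\sum_{j=1}^6\ \sum_{w:\sigma_jw=w'}m(w)=6m(w')\qquad\text{for all }w'\in X.
\]
Let $Y$ consist of $m(w)$ distinct copies of each word $w$. By this equation we can lift the $\sigma_j$ to maps $Y\to Y$ so that each element of $Y$ equals $\sigma_jw$ for exactly six pairs $(w,j)\in Y\times\{1,\dots,6\}$.

Let $p>28s$ be a common period of the words. The vertices of our graph are the quadruples $(c,w,i,\mu)\in\mathbb{Z}_{15}\times Y\times\mathbb{Z}_{2p}\times\{1,\dots,s\}$. We join $(c,w,i,\mu)$ by undirected edges to
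\begin{itemize}
\item $(c-1,w,i+1,\mu')$ for all $\mu'$;
\item $(c+1+j,\sigma_jw,i+1,\mu')$ for all $j$ and all $\mu'$;
\item $(c,w,i\pm l,\mu)$ for $1\leq l\leq28s$.
\end{itemize}
Each vertex of class $c$ then has $s$ neighbours in each of the classes $c-1,c+1,c+2,\dots,c+7$. It has $6s$ neighbours altogether in the classes $c-2,\dots,c-7$, and $56s$ in its own class. So the graph is regular of degree $70s$.

Let $(c,w,i,\mu)$ play $\alpha=(c,w(e))$ at time $t$, where $e=\lfloor(t+i)/2\rfloor$. Consider its neighbours at time $t-1$. Those in class $c-1$ have the letter $w(e)$. Those in class $c+1$ are the vertices $(c+1,w,i-1,\mu')$, and have the letter $w(e-1)$. Those in class $c+1+j$ have the letter $(\sigma_jw)(e)$. So every quota of $\alpha$ is met exactly. Splitting the neighbours in class $c$ according to the sign and parity of $\pm l$ gives four runs of $14s$ consecutive letters of $w$, so their total weight is $0$. By lemma \ref{regions}, $\alpha$ is the only best response.

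We therefore have a strict periodic orbit, and we restrict it to any connected component. If the restriction has period $p'$ then it has period $2p'$, so a word spelled in that component has period $p'$. Hence $p'\geq\rho$. $\Box$

\subsection{Proof of theorem \ref{transfer}, part 2}

An \emph{event} is a pair $(v,t)$, where $v$ is a vertex and $t\in\mathbb{Z}_{2p}$. Its degree is the degree of $v$, and the \emph{volume} $\vol Z$ of a set of events is the sum of their degrees. The event is \emph{active} if $\phi^t(v)$ is active. By part 3 of lemma \ref{regions} there is an active event.

For a set $Z$ of events and an event $z=(v,t)$, let $Z^{\pm}(z)$ be the set of neighbours $v'$ of $v$ with $(v',t\pm1)\in Z$. Since the graph is undirected, any two sets of events satisfy
\begin{equation}\label{count}
\sum_{z\in Y}|Z^-(z)|=\sum_{z\in Z}|Y^+(z)|.
\end{equation}

\medskip\noindent\emph{Step 1. If $(v,t)$ and $(v,t+2m)$ are both active, their strategies have the same class.}

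Take a counterexample with $m\geq1$ as small as possible, and let the two classes be $c\neq c'$. Let $Z$ be the set of all events $(v,t)$ with $\phi^t(v)\in C_c$ and $\phi^{t+2m}(v)\in C_{c'}$. Applying the quota $q_0$ at both times gives $|Z^-(z)|\geq(3/5-4\eps)\deg z>\frac12\deg z$ for all $z\in Z$. By (\ref{count}),
\[
\sum_{z\in Z}\bigl(|Z^-(z)|+|Z^+(z)|\bigr)>\vol Z .
\]
So for some $z=(v,t)\in Z$ there is a $v'\in Z^-(z)\cap Z^+(z)$. This vertex plays in $C_c$ at time $t+1$, and in $C_{c'}$ at time $t+1+2(m-1)$. That is impossible if $m=1$, and contradicts minimality if $m>1$.

\medskip
We may now say that an event $(v,t)$, active or not, \emph{has class $c$} if $v$ plays in $C_c$ at some time with the same parity as $t$. An event has at most one class. Suppose $z=(v,t)$ has class $c$, and let $-1\leq f\leq7$. Let $\Gamma_f(z)$ be the set of neighbours $v'$ for which $(v',t-1)$, or equivalently $(v',t+1)$, has class $c+f$. This set only depends on $v$ and the parity of $t$.

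Suppose $v$ plays the active strategy $\alpha$ at time $t$. At least $(q_f-2\eps)\deg v$ neighbours play in $B_f(\alpha)$ at time $t-1$, and they all lie in $\Gamma_f(z)$. The neighbours who fill the other nine quotas lie outside $\Gamma_f(z)$. Therefore
\begin{equation}\label{gamma}
|\Gamma_f(z)|\leq(q_f+18\eps)\deg v,
\end{equation}
and at most $20\eps\deg v$ members of $\Gamma_f(z)$ fail to play in $B_f(\alpha)$ at time $t-1$.

\medskip\noindent\emph{Step 2. The family $\mathcal{F}$, and properties (L1) and (L4).}

Let $P$ be a pattern on a set $T$ of positions. We say that $(v,t)$ \emph{shows $P$ in class $c$} if $\phi^{t+2i}(v)=(c,P(i))$ for all $i\in T$. Let $E_c(P)$ be the set of such events. Let $\mathcal{F}$ consist of the patterns with at most $r$ positions that are shown by some event. This family is non-empty, and it clearly satisfies (L1) and the periodicity condition in (L3).

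Put $\eta=1/70$ and $\theta=20r\eps$, so that $\theta<\eta/3$. Let $|T|\le r$, $z=(v,t)\in E_c(P)$ and $f\in\{-1,1,2,\dots,7\}$. By (\ref{gamma}) we have $|\Gamma_f(z)|\leq(\eta+\theta)\deg v$. Applying the remark after (\ref{gamma}) at each of the times $t+2i$ gives the following.
\begin{itemize}
\item[($\dagger$)] At least $(\eta-\theta)\deg v$ members $v'$ of $\Gamma_f(z)$ satisfy $\phi^{t+2i-1}(v')\in B_f(c,P(i))$ for all $i\in T$ at once.
\end{itemize}
Taking $f=1+j$ proves (L4). Taking $f=-1$ shows that $(v',t-1)\in E_{c-1}(P)$ for at least $(\eta-\theta)\deg v$ neighbours $v'$. In particular, if $P\in\mathcal{F}$ then $E_c(P)$ is non-empty for every $c$.

\medskip\noindent\emph{Step 3. Properties (L2) and (L3).}

Let $P\in\mathcal{F}$ have positions $T$, and choose $c$ to minimise $\vol E_c(P)$. Apply ($\dagger$) with $f=-1$ to the events of $E_{c+1}(P)$, and use (\ref{count}). Since $\vol E_{c+1}(P)\geq\vol E_c(P)$, we find an event $z=(v,t)\in E_c(P)$ such that $(v',t+1)\in E_{c+1}(P)$ for at least $(\eta-\theta)\deg v$ neighbours $v'$. These neighbours lie in $\Gamma_1(z)$. Since $2(\eta-\theta)>\eta+\theta$, one of them also satisfies ($\dagger$) for $z$ with $f=1$.

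For this neighbour, the event $(v',t+1)$ shows a pattern $P^+$ on $T\cup(T-1)$ which extends $P$, and $(P^+(i-1),P^+(i))\in H$ for all $i\in T$. This proves the rest of (L3).

For (L2), suppose $|T|<r$ and we wish to add the position $i^*$. By periodicity we can add some position $i\geq i^*$ which is congruent modulo $p$ to a member of $T$. From a pattern of $\mathcal F$ on $T\cup\{i\}$, the previous paragraph and a restriction give one on $T\cup\{i-1\}$ with the same letters on $T$. Repeating this, we reach $i^*$.

\medskip\noindent\emph{Step 4. A pattern of small weight.}

Let $Z$ be the set of active events of class $0$, and put $W=\vol Z>0$. Write $\omega(z)$ for the weight of the letter played at $z\in Z$. For $z\in Z$ both $Z^-(z)$ and $Z^+(z)$ lie in $\Gamma_0(z)$, which has at most $(4/5+18\eps)\deg z$ members. By (\ref{count}) and the quota $q_0$,
\begin{equation}\label{plus}
\sum_{z\in Z}|Z^+(z)|=\sum_{z\in Z}|Z^-(z)|\geq(4/5-2\eps)W.
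\end{equation}
Consider the numbers $|Z^+(z)|-\frac45\deg z$ for $z\in Z$. Their positive parts sum to at most $18\eps W$, so by (\ref{plus}) their negative parts sum to at most $20\eps W$.

Multiply the weight inequality of lemma \ref{regions} by the degree and sum it over $Z$. Counting each edge from its other end gives $\sum_{z\in Z}|Z^+(z)|\,\omega(z)\leq2\eps W$. Since $|\omega|\leq1$, it follows that
\begin{equation}\label{mean}
\sum_{z\in Z}\omega(z)\deg z\leq\tfrac54(2+18+20)\eps W=50\eps W.
\end{equation}

Next let $Y=\{(v,t)\in Z:(v,t+2)\notin Z\}$. For $z\in Z$ we have $Y^-(z)=Z^-(z)\setminus Z^+(z)\subseteq\Gamma_0(z)\setminus Z^+(z)$. By (\ref{count}) and (\ref{plus}),
\[
\sum_{z\in Y}|Z^+(z)|=\sum_{z\in Z}|Y^-(z)|\leq20\eps W,
\]
and so $\vol Y\leq\frac54(20+20)\eps W=50\eps W$.

Let $R$ be the set of events $(v,t)$ such that $(v,t+2i)\in Z$ for $0\leq i<r$. The set $Z\setminus R$ is covered by $r-1$ time shifts of $Y$, so its volume is at most $50(r-1)\eps W$. For $0\leq i<r$, shifting $R$ by $2i$ gives a subset of $Z$ with the same volume as $R$. So (\ref{mean}) gives
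\[
\sum_{(v,t)\in R}\omega(v,t+2i)\deg v\leq50r\eps W .
\]
The sum of the left hand sides over $0\le i<r$ is at most $50r^2\eps W=W/140$, while $\vol R\geq139W/140$. Hence some event of $R$ shows a pattern on $\{0,\dots,r-1\}$ of total weight at most $1/139$. $\Box$

\subsection{Proof of theorem \ref{machine}, part 1}

Call a tape \emph{good} if it is a translate of the two-sided periodic repetition of $U_N$. Since $n\in K$, the machine halts on each of the finitely many good tapes. Choose $m\geq2n$ so that $2^m$ exceeds all of these running times. A \emph{wave of level $e$} is a binary sequence whose maximal constant runs all have length $2^e$.

Let $X$ consist of the following words. In each case the tape is any good tape, the spare track is a fixed sequence of least period $\rho$, and the tracks not mentioned are zero.
\begin{itemize}
\item Sources in which $b$ is a wave of level $0$.
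\item For $0\leq e\leq m$, dividers in which $a$ is a wave of level $e$, and $b$ and $o$ obey the divider rule. Then $b$ is a wave of level $e+1$. These are last dividers when $e=m$ and ordinary dividers otherwise.
\item One computation word for each $i_0$ and each step of the run of the machine on $\tau(i_0),\tau(i_0+1),\dots$. Its type is the instruction executed at that step. The track $o$ marks $i_0+2^{m+1}\mathbb{Z}$. The tracks $y_\nu$ and $z_\nu$ mark this set shifted to the right by the value of counter $\nu$ before and after the step.
\end{itemize}
This is a finite set of periodic words, and (C1) holds by construction. Rule (C2) holds because the period $N^2$ of the tape divides $2^{m+1}$. Rules (C3) and (C4) hold because the counters stay below $2^m$ and the clock is positive after every step.

Each demand is met by a word with the same tape. This is immediate for $V_1$, $V_2$, $V_3$ and $V_6$. For $V_4$, a wave of level $0$ is the $b$ track of a source, and a wave of level $e\geq1$ changes exactly at the rises of some wave of level $e-1$. For $V_5$, the $o$ track of a last divider or computation word marks a coset of $2^{m+1}\mathbb{Z}$. A word whose type is not listed against a demand meets that demand itself.

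Any $N^2$ consecutive letters have total weight $0$ by (\ref{square}), and the spare track makes every least period at least $\rho$. $\Box$

\subsection{Proof of theorem \ref{machine}, part 2}

Let $\mathcal{F}$ be the local solution. In this proof `pattern' always means a member of $\mathcal{F}$. Put $\ell=16N^2$. The patterns we construct have at most $\ell+2h+20$ positions. This is less than $r$, so (L2) is always available.

To \emph{slide} a position $i$ to the right, we extend the pattern to $i+1$ and then discard $i$, unless $i$ is one of the positions we are keeping. The letters at kept positions never alter, and the rules of $H$ apply at each move. Sliding from one position to another shows that all the letters of a pattern have the same type. In the same way, in a source pattern, $b$ agrees at any two positions an even distance apart.

A track is \emph{$e$-crowded} in a pattern if it changes at two distinct positions less than $2^e$ apart. Here a change at $i$ requires both $i-1$ and $i$ to be present. A track is \emph{$e$-broken} if it takes different values at two positions exactly $2^e$ apart. We use the following observation.
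\begin{itemize}
\item[($\ddagger$)] If $b$ is $(e+1)$-crowded in a divider pattern, then we can make $a$ $e$-crowded by adding at most two positions.
\end{itemize}
Indeed $a$ rises at two positions $i<i'$ with $i'-i<2^{e+1}$, so $a(i)=1$ and $a(i'-1)=0$. Sliding from $i$ towards $i'-1$, we find a change of $a$ strictly between $i$ and $i'$. It is at distance less than $2^e$ from one of them.

\medskip\noindent\emph{Step 1. In a source or divider pattern, $b$ is never both $e$-crowded and $e$-broken. In a divider pattern the same holds for $a$.}

For each $e$, the statement about $a$ follows from the statement about $b$ by applying $V_4$. We use induction on $e$. No track is $0$-crowded. Assume the statements for $e$, and suppose $b$ is $(e+1)$-crowded and $b(l)\neq b(l+2^{e+1})$. The pattern cannot be a source, so it is a divider.

Restrict it to the at most six positions involved. Make $a$ $e$-crowded using ($\ddagger$), add the position $l+2^e$, and keep all of these positions. By the inductive hypothesis, in every extension of this pattern $a$ agrees at positions $2^e$ apart.

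Now slide the two positions $i$ and $i+2^e$ together, from $i=l$ to $i=l+2^e$. At each move, $a$ rises at $i+1$ if and only if it rises at $i+1+2^e$. So $b$ changes at both of these positions or at neither, and $b(i)+b(i+2^e)$ stays constant modulo $2$. Comparing the start with the finish,
\[
b(l)+b(l+2^e)\equiv b(l+2^e)+b(l+2^{e+1})\pmod 2 .
\]
This contradicts $b(l)\neq b(l+2^{e+1})$.

\medskip
For the next two steps fix a pattern $P_0$ on $\{0,\dots,\ell\}$. Call a pattern \emph{anchored} if its positions include $-1,0,\dots,\ell$ and its tape symbols on $\{0,\dots,\ell\}$ are those of $P_0$. Every demand takes anchored patterns to anchored patterns.

\medskip\noindent\emph{Step 2. There is an anchored last divider pattern with $o(0)=1$.}

Suppose not. We show by induction that, for every $e$, there is an anchored source or ordinary divider pattern in which $b$ changes at $0$ and is $e$-broken. For $e=0$, extend $P_0$ to $-1$ and apply $V_1$.

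Given such a pattern for $e$, keep only $-1,\dots,\ell$ and two positions which show that $b$ is $e$-broken. One of $V_2$ and $V_3$ gives an anchored divider pattern in which $a$ rises at $0$ and is $e$-broken. In it $o(0)=1$ and $b$ changes at $0$, so by our supposition it is an ordinary divider. Keep all its positions, and slide from $0$ to $2^{e+1}-1$. If $b$ changed on the way it would be $(e+1)$-crowded. Then ($\ddagger$) would make $a$ both $e$-crowded and $e$-broken, contrary to step 1. So we finish with $b(2^{e+1}-1)=b(0)\neq b(-1)$, and $b$ is $(e+1)$-broken. This completes the induction.

Now choose $e$ with $2^e>p$, and add the positions $p-1$ and $p$. By periodicity $b$ changes at $p$ as well as at $0$. So $b$ is both $e$-crowded and $e$-broken, contrary to step 1.

\medskip\noindent\emph{Step 3. If the machine, run on the tape of $P_0$, never moves its head beyond $\ell$, then it halts.}

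Add the position $p$ to the pattern from step 2 and apply $V_5$. This gives an anchored computation pattern with $o(0)=o(p)=1$. Let $D$ be the least positive integer for which some anchored computation pattern has $o(0)=o(D)=1$.

Suppose the machine never halts. Fix $0\leq t<D$, and let $n_1,\dots,n_h$ be its counters after $t$ steps, so that $0\le n_\nu\leq t$ and $n_h=t$. We claim there is an anchored pattern, whose type is an instruction for the state reached after $t$ steps, with
\[
o(0)=o(D)=1\qquad\text{and}\qquad y_\nu(n_\nu)=1\ \text{ for all }\nu .
\]
For $t=0$ this follows from the definition of $D$ and the demand $V_5$.

Given such a pattern for $t$, we check that its type is the instruction which the machine really executes. The scanned symbol is correct by (C2), because $n_1\leq\ell$. If $n_\nu=0$ then $y_\nu(0)o(0)=1$, so $\nu$ is in the zero set by (C3). If $n_\nu>0$ and $\nu$ were in the zero set, then (C3) would give $o(n_\nu)=1$, contrary to the minimality of $D$. So the zero set is correct too.

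Add the positions $n_\nu+\delta_\nu$. By (C1) we have $z_\nu(n_\nu+\delta_\nu)=1$ for all $\nu$. If $t<D-1$, we apply $V_6$ and discard the positions no longer needed, which proves the claim for $t+1$. If $t=D-1$, we have $z_h(D)o(D)=1$, contrary to (C4). So the machine halts.

\medskip\noindent\emph{Step 4. Reading the input from the weights.}

Take the given pattern on $r$ consecutive positions. By (L1), step 3 applies to any $\ell+1$ consecutive positions in it. Working from the left, we cut off blocks for as long as at least $\ell+1$ positions remain. Let $i$ be the first remaining position. There are three cases.
\begin{itemize}
\item If $\tau(i)=0$, cut off this single letter. Its weight is $1/N^2$.
\item If $\tau(i)\neq0$ and the next $4N-1$ symbols are $0$, cut off these $4N$ letters. Their total weight is at least $2/N$.
\item Otherwise $\tau(i)\ne 0$ and the next non-zero symbol is at a distance $g<4N$. Started at $i$, the machine moves its head at most $g^2<\ell$ places, so it halts by step 3. Hence $g=2^m$ with $m\in K$, and the $g^2$ symbols starting at $i$ form a cyclic shift of $U_g$. Cut off these $g^2$ letters.
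\end{itemize}
Suppose the third case never occurs with $g=N$. Two distinct powers of two $g$ and $N$ satisfy $|1/N-1/g|\geq1/(2N)$. So by (\ref{square}) every block has average weight at least $1/(4N^2)$ per letter. At most $\ell$ letters are left over, and each has weight at least $-2/N$. The total weight is therefore at least
\[
\frac{r-\ell}{4N^2}-\frac{2\ell}{N}\geq50N-4-32N>1,
\]
contrary to the hypothesis.

So the third case occurs with $g=N$, and $n\in K$. The pattern then contains a non-zero tape symbol followed by $N-1$ zeros, so (L3) gives $p\geq N$. $\Box$

\subsection{Proof of theorem \ref{main} and corollary \ref{cor}}

Take the word system of section \ref{fixed}, which depends on $K$ but not on $n$. Put $r=(200+h)N^3$ and $\eps=1/(7000r^2)$, and define
\[
{\bf Q}(N)=\frac{420}{\eps}\,{\bf M}(\omega_N,\eps).
\]
By (\ref{pay}) its entries are polynomials in $N$ with integer coefficients and degree at most six. Let $N=2^n$. A matrix whose entries are within $1$ of those of ${\bf Q}(N)$ is a positive multiple of a matrix close to ${\bf M}(\omega_N,\eps)$, and so it has the same orbits as that matrix.

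By lemma \ref{regions}, ${\bf 0}$ is a strict fixed point. If some graph has another orbit of period $p$, then the second parts of theorems \ref{transfer} and \ref{machine} give $n\in K$ and $p\geq2^n$. This proves part 3. It also proves part 1, because an orbit which never reaches ${\bf 0}$ repeats a configuration, and so yields a periodic orbit other than ${\bf 0}$. Part 2 follows from the first parts of the two theorems with $s=N^2$.

For the corollary take $K$ to be recursively enumerable but undecidable, and let $k_0$ be the size of ${\bf Q}$. For $k>k_0$ we enlarge ${\bf Q}$ by giving it extra zero columns, and then extra rows which are equal to the row of strategy $0$ with $1$ subtracted from each entry. The new strategies are never best responses, so they disappear after one step.

The resulting matrix ${\bf Q}(2^n)$ has all of the properties (a), (b) and (c) when $n\notin K$, and none of them when $n\in K$. The first statement covers all orbits on all graphs, and the second is witnessed by strict orbits on regular graphs. So both remain true under the variations listed in the corollary. An algorithm for any of the properties would therefore decide $K$.

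Finally, suppose the real matrices with one of the properties formed a semialgebraic set. Then the real numbers $N$ for which ${\bf Q}(N)$ has the property would form a finite union of points and intervals. The set $K$ would be finite or cofinite, and so decidable, which is a contradiction. $\Box$

\begin{thebibliography}{99}
\bibitem{afp} G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
\bibitem{berger} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.
\bibitem{bernheim} B. D. Bernheim. Rationalizable strategic behavior. \emph{Econometrica} 52, 1984.
\bibitem{blume} L. E. Blume. The statistical mechanics of best-response strategy revision. \emph{Games Econom. Behav.} 11, 1995.
\bibitem{chellig} J. Chellig, C. Durbac and N. Fountoulakis. Best response dynamics on random graphs. arXiv:2011.12983, 2020.
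\bibitem{efsw} R. Engelberg, A. Fabrikant, M. Schapira and D. Wajc. Best-response dynamics out of sync: complexity and characterization. \emph{Proc. ACM Conference on Electronic Commerce}, 2013.
\bibitem{goles} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.} 30, 1980.
\bibitem{gk} Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math. J.} 13, 1972.
\bibitem{hn} H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.} 24, 2011.
\bibitem{hirota} D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{jlsw} A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright. Dynamics at the boundary of game theory and distributed computing. arXiv:1509.02955, 2015.
\bibitem{kari} J. Kari. The nilpotency problem of one-dimensional cellular automata. \emph{SIAM J. Comput.} 21, 1992.
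\bibitem{kv} P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. \emph{J. Comput. System Sci.} 51, 1995.
\bibitem{kr} A. Kuusisto and F. Reiter. Emptiness problems for distributed automata. arXiv:1705.02609, 2017.
\bibitem{minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{morris} S. Morris. Contagion. \emph{Rev. Econom. Stud.} 67, 2000.
\bibitem{nowak} M. A. Nowak and R. M. May. Evolutionary games and spatial chaos. \emph{Nature} 359, 1992.
\bibitem{pearce} D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52, 1984.
\bibitem{poljak} S. Poljak and M. S\r{u}ra. On periodical behaviour in societies with symmetric influences. \emph{Combinatorica} 3, 1983.
\bibitem{robinson} R. M. Robinson. Undecidability and nonperiodicity for tilings of the plane. \emph{Invent. Math.} 12, 1971.
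\bibitem{sc} R. Southwell and C. Cannings. Best response games on regular graphs. arXiv:1301.5738, 2013.
\end{thebibliography}

\end{document}
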